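# How Often Can a Query Graph Be Densified?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jagabathula, Mishra and Gollapudi find query communities by first densifying a sparse graph: each missing edge is added with probability equal to the similarity of the two neighborhoods. They take this step once. This paper asks what happens when it is repeated. For two communities that share a fraction $f$ of their queries, we determine up to constants the smallest sampling rate at which some round meets their clustering condition. It is $f^{1.409\ldots}$ for Jaccard similarity and $f^{1.709\ldots}$ for Dice similarity, whereas their one-step guarantee needs a rate above $1/4$. Further repetition erases all structure: every connected graph on $n$ vertices becomes complete within $O(\log^2 n)$ rounds. One might expect $O(\log n)$ rounds to suffice, and we show that they do not. There are community graphs that need $\Theta(\log n\log\log n)$ rounds.

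**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** query communities, densification, triadic closure

## 1. INTRODUCTION

A search log reveals only some of the relationships between queries. Jagabathula, Mishra and Gollapudi [6] model a community of queries as a clique whose edges are each observed with probability $p$. Before clustering, they join pairs of queries at random according to how similar their neighborhoods are. The output is again a graph, so the step can be applied again.

As a running example, take a community of car queries and a community of animal queries. A small fraction $f$ of each, such as {jaguar}, belongs to both. The first round creates right edges inside the communities. It also creates a few wrong edges between them, through the shared queries. In later rounds both kinds multiply, and Table 1 shows that the wrong edges multiply faster. Repetition is useful only if the right edges become dense before the wrong ones catch up.

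| Rule | Right edges | Wrong edges | Smallest usable $p$ |
|---|---|---|---|
| Jaccard | $\times\,3/2$ | $\times\,2$ | $\Theta(f^{1.409\ldots})$ |
| Dice | $\times\,2$ | $\times\,3$ | $\Theta(f^{1.709\ldots})$ |

Table 1: Growth per round while the graph is sparse and wrong edges are rare

Eventually every car is related to every animal. The question of this paper is how much repetition gains before that happens, and how long it takes to happen. Since edge counts grow geometrically, $\log n$ rounds looks like the natural time scale. However, a similarity score is normalized by the larger of two degrees. A rare query can therefore be held still by popular queries two steps away, and its neighbors can be held still in the same manner.

**Contributions:** We prove three results. Theorem 1 establishes the thresholds in Table 1. Theorem 2 chains the waiting effect through $\log\log n$ communities to obtain a superlogarithmic completion time. Theorem 3 shows that every connected graph is completed in $O(\log^2 n)$ rounds. Its main tool is a recursively defined potential that credits a waiting vertex with the progress of the vertices it waits for. The last two bounds do not match: the worst case is left open within a factor of $\log n/\log\log n$.

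## 2. RELATED WORK

We discuss work on overlapping communities and on processes that close triangles. We know of no earlier bound on the completion time of the process studied here.

**Overlapping Communities:** The model and the densification step come from [6], whose one-step guarantee requires $p>1/4$ however small the overlap. The clustering condition is due to Mishra, Schreiber, Stanton and Tarjan [7]. Other algorithms, such as those of Arora, Ge, Sachdeva and Schoenebeck [1], handle any constant density under their own assumptions. Theorem 1 concerns what densification can do for the condition of [7], and is not a limit on all algorithms.

**Triadic Closure:** Talukdar [8] proves local convergence after any fixed number of closure steps, for a class of rules that includes ours. Bhat, Krapivsky and Redner [2] use simulations and rate equations to study acquaintance models, one of which forms links when the fraction of shared friends passes a threshold. Closing all triangles deterministically halves the diameter in each round; see [3] for the running times of such processes.

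**Discovery in Networks:** The closest worst-case results concern gossip. Harchol-Balter, Leighton and Lewin [5] show that their Name-Dropper protocol completes a connected graph in $O(\log^2 n)$ rounds. Haeupler, Pandurangan, Peleg, Rajaraman and Sun [4] prove bounds of $O(n\log^2 n)$ and $\Omega(n\log n)$ rounds when each vertex creates one edge per round. From [4] we borrow the plan of raising the minimum degree in phases, including the use of balls of radius four. In those protocols, the degrees two steps away from a vertex do not slow it down, so the waiting effect does not arise.

## 3. REPEATED DENSIFICATION

In this section we define the process and the criterion for success.

**Communities:** Following [6], a community is a maximal clique containing a query that lies in no other community. Every vertex has a self-loop, so its neighborhood $\Gamma(u)$ contains $u$. We write $d(u)=|\Gamma(u)|$ and $M(u,v)=|\Gamma(u)\cap\Gamma(v)|$. Logarithms are natural.

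**Definition 1.** *For a set $C$ of $K$ vertices, let*
$$\beta=\min_{v\in C}\frac{|\Gamma(v)\cap C|}{K},\qquad \alpha=\max_{v\notin C}\frac{|\Gamma(v)\cap C|}{K},\qquad \rho=\min_{v\in C}\frac{|\Gamma(v)\setminus C|}{K}.$$
*We call $C$* separated *if*
$$2\beta-\alpha-\rho>1. \tag{1}$$

This is the recovery condition that [6] takes from [7].

**The Two Rules:** The pseudocode of [6] uses the Jaccard coefficient $\pi(u,v)=M(u,v)/|\Gamma(u)\cup\Gamma(v)|$. Its analysis uses the Dice coefficient $\pi(u,v)=2M(u,v)/(d(u)+d(v))$. We treat both. Each satisfies
$$\frac{M(u,v)}{d(u)+d(v)}\;\le\;\pi(u,v)\;\le\;\frac{2M(u,v)}{\max\{d(u),d(v)\}}. \tag{2}$$

**Algorithm 1** Repeated Densification

Input: Graph $G_0$, rule $\pi$

1. **for** $t=0,1,2,\ldots$ **do**
2. &emsp; Compute $\pi(u,v)$ in $G_t$ for every non-edge $uv$.
3. &emsp; Form $G_{t+1}$ by adding each non-edge independently with probability $\pi(u,v)$.
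4. **end for**

## 4. ANALYTIC EVALUATION OF THE PROCESS

We describe the results in two steps: first the gain from repetition, and then the time until all structure is lost.

Consider two cliques of size $K$ that share $fK$ vertices, and let $G_0$ keep each edge independently with probability $p$. Under the Jaccard rule, the right edges have density about $p(3/2)^t$ after $t$ rounds, and the wrong edges about $fp\,2^t$. The first reaches a constant before the second exactly when $p\gtrsim f^{\kappa}$, where $(4/3)^\kappa=3/2$. The following theorem confirms this calculation.

**Theorem 1.** *Let $\kappa=\log(3/2)/\log(4/3)$ for the Jaccard rule and $\kappa=\log 2/\log(3/2)$ for the Dice rule. There are constants $f_0,c_1,c_2>0$ such that, for fixed $0<f\le f_0$ and $0<p\le1$, the following hold with probability tending to $1$ as $K\to\infty$.*

*(a) If $p\ge c_1f^\kappa$, both cliques are separated in $G_t$ for some $t=t(p,f)=O(1+\log(1/p))$.*

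*(b) If $p\le c_2f^\kappa$, neither clique is separated in any round.*

We next turn to arbitrary graphs. A vertex with a few edges into a clique of size $n/2$ multiplies them by a constant in each round, so it needs about $\log n$ rounds to join the clique. Its other neighbors see almost none of these edges until much of that time has passed. A large clique therefore advances one step every $\Theta(\log n)$ rounds.

Usually the rest of the graph forms shortcuts in the meantime. We prevent this with a chain of communities whose sizes grow doubly exponentially toward the large clique.

**Theorem 2.** *For every large $n$ there is a connected union of communities on $n$ vertices, of diameter $O(\log\log n)$, with the following property. Under either rule, with probability $1-o(1)$, it becomes complete after $\Theta(\log n\log\log n)$ rounds. Moreover, one query gains at most one neighbor during the first $\Omega(\log n\log\log n)$ rounds.*

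In this example, a query of minimum degree makes no visible progress for a long time. An upper bound must therefore look further along the chain of waiting vertices. We give each vertex a potential $\Phi$, designed so that a waiting vertex mostly waits for vertices of potential at least $\Phi^{3/2}$, and inherits about half of their growth rate. The loss is affordable because $(3/2)^2>2$.

**Theorem 3.** *Under either rule, every connected graph on $n$ vertices becomes complete within $O(\log^2 n)$ rounds with probability $1-O(n^{-2})$. This holds for any rule satisfying the first inequality in (2), even if an adversary inserts further edges between rounds.*

The proofs are in the appendix.

## 5. CONCLUSIONS & FUTURE WORK

Repeating densification lowers the usable sampling rate from a constant to a power of the overlap. The Jaccard and Dice coefficients differ by a factor of at most two, yet they give different powers, and Dice is the better one. Repetition must also stop early, since $O(\log^2 n)$ rounds merge everything that is connected.

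The main question left open is whether $O(\log n\log\log n)$ rounds always suffice. It would also be useful to extend Theorem 1 to many communities, and to sampling rates that shrink with $K$.

## APPENDIX

## A. TWO OVERLAPPING COMMUNITIES

Let $A_1,A_2$ be the unshared parts of the cliques, $S$ the shared part, and $g=1-f\ge1/2$. We track four densities: $x$ inside each $A_i$, $y$ between $A_1$ and $A_2$, $z$ between $S$ and each $A_i$, and $w$ inside $S$. Initially $x=z=w=p$ and $y=0$.

In units of $K$, the degrees in $A_i$ and in $S$ are $a=g(x+y)+fz$ and $b=2gz+fw$. The four kinds of pairs have the following numbers of common neighbors:
$$m_x=g(x^2+y^2)+fz^2,\qquad m_y=2gxy+fz^2,$$
$$m_z=gz(x+y)+fzw,\qquad m_w=2gz^2+fw^2.$$
Their degree sums are $\sigma_x=\sigma_y=2a$, $\sigma_z=a+b$ and $\sigma_w=2b$. Put $J_q=m_q/(\sigma_q-m_q)$ for Jaccard and $J_q=2m_q/\sigma_q$ for Dice. With a prime denoting the next round, consider the recursion
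$$q'=q+(1-q)J_q,\qquad q\in\{x,y,z,w\}. \tag{3}$$
Since $m_x-m_y=g(x-y)^2$, we always have $J_x\ge J_y$, and hence $x\ge y$.

Let $s=x+y$ and $\lambda=y/s$. Let $\theta=1/2$ for Jaccard and $\theta=1$ for Dice. We first state two lemmas.

**Lemma 1.** *Fix $f,p,t$. With probability $1-o(1)$, the parameters of either clique in $G_t$ are within $o(1)$ of*
$$\beta=\min\{gx+fz,\;gz+fw\},\qquad \alpha=gy+fz,\qquad \rho=g\min\{y,z\},$$
*evaluated after $t$ steps of (3).*

**Lemma 2.** *There is a constant $\eta\in(0,1/10]$ with the following property. Suppose that $f,s\le\eta$, that $s/4\le z\le s$, and that $w\le2s$. Then $s'/4\le z'\le s'$ and $w'\le2s'$, and*
$$s'=(1+\theta)s\,(1+E),\qquad \lambda'=\frac{\lambda\,(1+2\theta(1-\lambda))+\theta f(z/s)^2}{1+\theta}\,(1+E).$$
*Each $E$ denotes a quantity that is $O(s+f)$ and at most $10^{-3}$ in absolute value. In particular, $\lambda'\ge1.002\lambda$ if $\lambda\le0.495$.*

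*Proof of Theorem 1.* Take $f_0\le\eta$. Let $\nu=(1+2\theta)/(1+\theta)$, so that $\nu^\kappa=1+\theta$. Let $\tau$ be the first step of (3) at which $s>\eta$ or $\lambda>\eta$.

Suppose $\tau\ge1$. By Lemma 2, $\lambda_1=\Theta(f)$, and $s$ and $\lambda$ grow geometrically until step $\tau$. Hence $\tau=O(\log(1/f))$ and $\sum_{t<\tau}(s_t+\lambda_t+f)=O(1)$. The lemma also gives
$$\lambda'=\nu\lambda\,(1+O(\lambda+s+f))+\Theta(f).$$
The error factors are bounded away from zero, so any product of consecutive ones is $\Theta(1)$. Thus $s_\tau=\Theta(p(1+\theta)^\tau)$ and $\lambda_\tau=\Theta(f\nu^\tau)$, which gives
$$s_\tau=\Theta\big(p\,(\lambda_\tau/f)^\kappa\big). \tag{4}$$

*Part (a).* If $\tau\ge1$, then (4) and $s_\tau\le2$ give $\lambda_\tau=O(c_1^{-1/\kappa})$. For large $c_1$ this is below $\eta$, so $s_\tau>\eta$. At step $\tau$ we therefore have $x,z\ge\eta/4$ and $y=O(c_1^{-1/\kappa})$. The same is true if $\tau=0$. In both cases $\tau=O(1+\log(1/p))$.

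If $f$ and $y$ were zero, $y$ would stay zero, and we would have $J_x\ge x/2$ and $J_z\ge xz/3$. After a number of steps depending only on $\eta$, we would reach $x,z\ge0.9$, and so $2\beta-\alpha-\rho\ge1.8$. The map (3) is uniformly continuous on the compact set where $x,z\ge\eta/4$ and $0\le f\le1/2$. So for large $c_1$ and small $f_0$, the same number of steps gives $2\beta-\alpha-\rho\ge1.5$. Lemma 1 completes the proof of (a).

*Part (b).* For small $c_2$ we have $\tau\ge1$, and (4) gives $s_\tau=O(c_2)<\eta$. Hence $\lambda_\tau>\eta$. By Lemma 2, a bounded number of further steps brings us to a step $t_0$ with $\lambda>0.495$ and $s=O(c_2)\le\eta$. Let $\Delta=x-y$. Then $\Delta\le\eta$ up to step $t_0$, and $\Delta\le y/49$ at that step.

We claim that $\Delta<1/4$ at all later steps. Under either rule, $J_x-J_y\le2(m_x-m_y)/a$, because $m_x\le a$. Since $a\ge2gy$,
$$\Delta'\le\Delta+(J_x-J_y)\le\Delta+\Delta^2/y,\qquad\text{so}\qquad 1/\Delta'\ge1/\Delta-1/y.$$
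(If $\Delta=0$, it stays zero.) Next, $2x\ge s$ and $z^2\ge zy-y^2/4$ give $m_y\ge ya-fy^2/4\ge ya/2$. Hence $J_y\ge y/4$, and $y'\ge17y/16$ as long as $y\le3/4$. Over this period the terms $1/y$ sum to at most $17/y_{t_0}$, so $1/\Delta\ge32/y_{t_0}\ge32$. Once $y>3/4$, we have $\Delta\le1-y<1/4$. This proves the claim.

If $y\le z$, then $2\beta-\alpha-\rho\le2\Delta+f$. If $y>z$, then $2\beta-\alpha-\rho\le2f$. In both cases the value is at most $0.6$, so Lemma 1 rules out (1) in any fixed number of rounds.

Finally, $m_y,m_z\ge fp^2$, so $y$ and $z$ tend to $1$. Thus $\alpha+\rho>1$ in some fixed round, with probability $1-o(1)$. Adding edges never decreases $\alpha$ or $\rho$, so (1) fails in all later rounds as well. □

*Proof of Lemma 1.* We show by induction that, with probability $1-o(1)$, $G_t$ lies between two random graphs with independent edges whose four densities are within $o(1)$ of those given by (3). This holds for $t=0$.

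Assume it for $t$. Apply Chernoff bounds to the two bounding graphs. They determine, within $o(K)$, the degree of every vertex of $G_t$ into each part and the number of common neighbors of every pair. This gives the stated parameters. It also shows that $|\pi(u,v)-J_q|\le\varepsilon_K$ for every non-edge of kind $q$, for a deterministic $\varepsilon_K\to0$.

Generate the next round from fresh uniform variables $U_{uv}\in[0,1]$, adding $uv$ when $U_{uv}<\pi(u,v)$. Add $uv$ to the lower graph when $U_{uv}<J_q-\varepsilon_K$, and to the upper graph when $U_{uv}<J_q+\varepsilon_K$. This proves the statement for $t+1$. □

*Proof of Lemma 2.* Write $E$ for any quantity that is $O(s+f)$. All four densities are $O(s)$, and $a=s(1+E)$, $b=2z(1+E)$. Thus $(1-q)J_q=2\theta(m_q/\sigma_q)(1+E)$. Up to factors $1+E$, substitution gives
$$s'=(1+\theta)s,\qquad y'=y+\frac{\theta(2xy+fz^2)}{s},\qquad z'=z+\frac{2\theta zs}{s+2z},\qquad w'=w+\theta z.$$
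The formula for $\lambda'$ follows from $x=(1-\lambda)s$.

Up to the same factors, the ratio $r=z/s$ is mapped to $r\,(1+2\theta/(1+2r))/(1+\theta)$. This function is increasing, and it maps $[1/4,1]$ into $(1/4,1)$. The ratio $w/s$ is mapped to at most $(2+\theta)/(1+\theta)<2$. All the claims follow for small enough $\eta$. □

## B. PROOFS OF THEOREMS 2 AND 3

We use three standard facts.

- **(F1)** A sum of independent $[0,H]$-valued variables with total mean $\mu$ is at least $\mu/2$ with probability at least $\mu/(4(\mu+H))$. This follows from the Paley–Zygmund inequality.
- **(F2)** If $\xi\in[0,1]$ and $\mathbb E\xi\ge c$, then $\Pr(\xi\ge c/2)\ge c/2$.
- **(F3)** Suppose that each round is a success with at least constant probability, given the past. Then $N$ successes occur within $O(N+\log n)$ rounds with probability at least $1-n^{-10}$.

For a vertex $a$ and a nonempty set $Y\subseteq\Gamma(a)$, define
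$$W(a,Y)=\sum_{y\in Y}\big(d(a)+d(y)\big),\qquad \Phi(a,Y)^2=W(a,Y)^2+\sum_{y\in Y}\Phi(y),$$
where $\Phi(y)=\Phi(y,\Gamma(y))$. To solve this system, iterate it starting from $\Phi\equiv0$. The iterates increase, and they are at most $3n^2$ because $W\le2n^2$. We take their limit. It never decreases when edges are added or $Y$ is enlarged.

Call $a$ *lagging* if $\Phi(a)\ge10^4d(a)^2$. Let
$$h(X)=10^{-7}\left(\frac{\log X}{\log(3n^2)}\right)^{1.9},\qquad\text{so that}\qquad h(X^{3/2})\ge2.16\,h(X).$$
Given the current graph, we say that a quantity $X$ *rises* if $X'\ge(1+h(X)\xi)X$ for some random $\xi\in[0,1]$ with $\mathbb E\xi\ge10^{-9}$. We now state the lemmas needed for Theorem 3.

**Lemma 3.** *Suppose $\Phi(a,Y)<10^3W(a,Y)$. Let $Z$ be a set of non-neighbors of $a$ with at least $\varepsilon W(a,Y)$ edges to $Y$, where $0<\varepsilon\le1$. Let $Z'$ be the part of $Z$ joined to $a$ in the next round. With probability at least $10^{-8}\varepsilon^2$,*
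$$\Phi'(a,Y\cup Z')\ge(1+2\cdot10^{-7}\varepsilon)\,\Phi(a,Y).$$

**Lemma 4.** *(i) If $\Phi(a,Y)\ge10^3W(a,Y)$, then $\Phi(a,Y)$ rises, with $Y$ held fixed. (ii) If $a$ is lagging, then $\Phi(a)$ rises.*

**Lemma 5.** *Fix $0<\gamma\le1/2$, and suppose that all degrees are at least $\delta\ge2$. Let $a,b$ be adjacent, with $d(a)\le2\delta$ and $|\Gamma(b)\setminus\Gamma(a)|\ge\gamma\delta$. With probability at least $1-n^{-10}$, vertex $a$ gains at least $\gamma\delta/4$ neighbors within $O(F(\delta))$ rounds, where*
$$F(\delta)=(\log n)^{1.9}/(\log\delta)^{0.9}.$$

*Proof of Theorem 2.* Let $n_1=\lceil\log n\rceil$ and $n_{i+1}=n_i^4$. Let $L$ be the largest index with $n_L\le n^{1/8}$, so $L=\Theta(\log\log n)$. Take disjoint layers $V_1,\ldots,V_L$ of sizes $n_1,\ldots,n_L$. Together they hold $m\le2n^{1/8}$ vertices. The remaining vertices form the layer $V_{L+1}=B$, and $|B|\ge n/2$.

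Choose $q_i\in V_i$ for each $i$. The communities are $B$ and the sets $(V_i\cup V_{i+1})\setminus\{q_{i+1}\}$ for $i\le L$. Each $q_i$ lies in exactly one of them. Degrees are at least $n_k^4$ in $V_k$ for $k\le L$, and at least $|B|$ in $B$.

Call a graph *$i$-sealed* if, for every $j\le i$, no vertex of $V_j$ has a neighbor beyond layer $j+1$. The initial graph is $(L-1)$-sealed. Run stages $i=L-1,L-2,\ldots,2$, each of $T=\lfloor\frac12\log_3n\rfloor$ rounds. We bound the probability that stage $i$ starts $i$-sealed and fails to end $(i-1)$-sealed.

For $v\in V_i$, let $b(v)$ count its neighbors in $B$. It is zero when the stage starts. Since $M(v,z)\le d(v)\le b(v)+m$, inequality (2) bounds its expected increase in a round by $2(b(v)+m)$. Hence $\mathbb E\,b(v)\le3^Tm\le m\sqrt n$ throughout the stage.

While the graph is $(i-1)$-sealed, the seal can be broken only by a new edge $uz$ with $u\in V_j$, $z\in V_k$, $j\le i-1$ and $k\ge j+2$. There are two cases.

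- *Case $k\le L$.* Both $d(u)$ and the number of choices of $u$ are at most $n_1+\cdots+n_{k-1}\le n_k$. By (2), the probability of such an edge in a given round is at most $\sum_{k\ge3}n_k^2\cdot2n_k/n_k^4\le4/n_3$.
- *Case $z\in B$.* Every common neighbor of $u$ and $z$ lies in $V_i$, so $\sum_{z\in B}M(u,z)\le\sum_{v\in V_i}b(v)$. The probability that such an edge breaks the seal in a given round is at most $m\cdot(2/|B|)\cdot m\cdot m\sqrt n=O(n^{-1/8})$.

There are fewer than $\log^2n$ rounds in all, and $n_3\ge\log^{16}n$. So with probability $1-o(1)$, the graph is $1$-sealed after $(L-2)T$ rounds. By then $q_1$ has gained no neighbor except possibly $q_2$.

For the matching upper bound, suppose that every vertex of $V_{i+1}$ is adjacent to all of $B$. This holds initially for $i=L$. If $u\in V_i$ has $b$ neighbors in $B$, each missing edge from $u$ to $B$ appears with probability at least $\max\{b,1\}/(2n)$. While $b<n/4$, (F1) shows that $b$ increases by at least $\max\{b,1\}/16$ with constant probability. After that, each missing edge appears with probability at least $1/8$.

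By (F3) and a union bound, $V_i$ is completely joined to $B$ in $O(\log n)$ rounds. After $L$ such periods every pair has at least $n/2$ common neighbors, and $O(\log n)$ more rounds complete the graph. □

*Proof of Theorem 3.* Let $\varepsilon=1/48$, and suppose that all degrees are at least $\delta\ge2$. Choose $R=O(F(\delta))$ with $R\ge100\log n$ that serves as the time bound in Lemma 5 for both $\gamma=4\varepsilon$ and $\gamma=20\varepsilon$. We show that $9R$ rounds raise the minimum degree to at least $\min\{n,(1+\varepsilon)\delta\}$.

By a union bound, two things hold during these rounds with probability $1-O(n^{-5})$. First, Lemma 5 succeeds for every pair and starting round to which it applies. Second, no non-edge survives $R$ consecutive rounds in each of which $\pi\ge1/6$.

Consider a block of $3R$ rounds and a vertex $u$ with $d(u)<(1+\varepsilon)\delta$ at its end. Let $u,w,x$ be a path at its start.

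During the first $2R$ rounds we have $|\Gamma(w)\setminus\Gamma(u)|<4\varepsilon\delta$, since otherwise Lemma 5 would give $u$ at least $\varepsilon\delta$ new neighbors. So $d(w)<(1+5\varepsilon)\delta$ during those rounds. In the same way, $|\Gamma(x)\setminus\Gamma(w)|<20\varepsilon\delta$ during the first $R$ rounds.

Hence, during the first $R$ rounds, $|\Gamma(x)\setminus\Gamma(u)|<24\varepsilon\delta=\delta/2$. This gives $M(u,x)\ge\delta/2$ and $d(u)+d(x)\le3\delta$. Thus $\pi(u,x)\ge1/6$, and $u$ is joined to $x$.

Now apply this to three consecutive blocks. If $u$ still has degree below $(1+\varepsilon)\delta$, it is adjacent to its entire original ball of radius four. If some vertex $v$ was originally at distance three from $u$, this ball contains the original neighborhoods of $u$ and $v$. These are disjoint, so $d(u)\ge2\delta$, a contradiction. Otherwise the ball is the whole graph, and $d(u)=n$.

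It remains to sum over the phases $\delta_j=2(1+\varepsilon)^j\le n$. Since $\log\delta_j=\Omega(j+1)$, the total number of rounds is
$$O\Big((\log n)^{1.9}\sum_{j\le O(\log n)}(j+1)^{-0.9}\Big)=O(\log^2n).$$
This argument and Lemmas 3–5 use only the first inequality in (2). Their one-round estimates hold for any current graph that meets the hypotheses, and every measure of progress is monotone under adding edges. So inserted edges do no harm. □

*Proof of Lemma 3.* Write $W=W(a,Y)$ and $X=\Phi(a,Y)$. We have
$$\sum_{y\in Y}\sum_{z\in\Gamma(y)}d(z)\le\sum_{y\in Y}\Phi(y)\le X^2<10^6W^2.$$
So fewer than $\varepsilon W/2$ of the edges from $Y$ to $Z$ end at a vertex of degree above $2\cdot10^6W/\varepsilon$. Discard such vertices from $Z$.

Give each remaining $z$ the weight $d(a)+d(z)$, which is at most $3\cdot10^6W/\varepsilon$. By (2), the expected weight joined to $a$ is at least $\sum_zM(a,z)\ge\varepsilon W/2$. By (F1), weight at least $\varepsilon W/4$ is joined with probability at least $10^{-8}\varepsilon^2$. In that case
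$$\Phi'(a,Y\cup Z')^2\ge X^2+\varepsilon W^2/2\ge(1+5\cdot10^{-7}\varepsilon)X^2,$$
which implies the claim. □

*Proof of Lemma 4.* Fix the current graph. We use downward induction on $X=\Phi(a,Y)$, which takes finitely many values, all greater than $1$. Write $W=W(a,Y)$.

(i) We have $\sum_{y\in Y}\Phi(y)=X^2-W^2\ge(1-10^{-6})X^2$. Two kinds of terms contribute little to this sum.

- Vertices that are not lagging contribute at most $10^4\sum_{y\in Y}d(y)^2\le10^4W^2\le0.01X^2$.
- Vertices with $\Phi(y)<X^{3/2}$ contribute at most $0.032X^2$, because $|Y|^2\le|Y|\,d(a)\le W\le X/10^3$.

The remaining vertices form a set $Y^*$ with $\sum_{y\in Y^*}\Phi(y)\ge0.95X^2$. Each $y\in Y^*$ is lagging and has $\Phi(y)\ge X^{3/2}>X$. By induction, $\Phi(y)$ rises, with some variable $\xi_y$.

Let $\xi$ be the average of the $\xi_y$ over $Y^*$, weighted by $\Phi(y)$. Then $\xi\in[0,1]$ and $\mathbb E\xi\ge10^{-9}$, whatever the dependence among the $\xi_y$. Moreover,
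$$X'^2\ge X^2+\sum_{y\in Y^*}\Phi(y)\,h(\Phi(y))\,\xi_y\ge X^2\big(1+0.95\cdot2.16\,h(X)\xi\big)\ge X^2\big(1+h(X)\xi\big)^2.$$

(ii) Take $Y=\Gamma(a)$. If $X\ge10^3W$, use (i). Otherwise $W>10d(a)^2$, because $a$ is lagging. The number of edges from $Y$ to non-neighbors of $a$ is then at least
$$\sum_{y\in Y}\big(d(y)-d(a)\big)=W-2d(a)^2\ge W/2.$$
Apply Lemma 3 with $\varepsilon=1/2$, and let $\xi$ be the indicator of its event. □

*Proof of Lemma 5.* Let $S$ be the initial neighborhood of $a$. Call a vertex *far* if it currently has at least $\gamma\delta$ neighbors outside $S$, and *near* otherwise. A far vertex stays far.

Let $Y$ be the current set of far neighbors of $a$, which contains $b$. Then $X=\Phi(a,Y)$ never decreases, and $\delta\le X\le3n^2$. Consider a round before $a$ has gained $\gamma\delta/4$ neighbors, so that $d(a)\le3\delta$.

*Case 1: at least $\gamma\delta/4$ near vertices are not adjacent to $a$.* Each such $z$ has $M(a,z)\ge\delta/2$ and $d(z)\le3\delta$, so $\pi(a,z)\ge1/12$. By (F2), $a$ gains at least $\gamma\delta/96$ neighbors with probability at least $1/24$. Call this a success. At most $24$ such successes are needed.

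*Case 2: otherwise.* Let $Z$ be the set of far non-neighbors of $a$. A vertex $y\in Y$ has $k\ge\gamma\delta$ neighbors outside $S$. Fewer than $\gamma\delta/4$ of them are adjacent to $a$, and fewer than $\gamma\delta/4$ are near non-neighbors of $a$. So at least $k/2$ lie in $Z$. Also $d(a)+d(y)\le5\delta+k\le6k/\gamma$. Summing over $Y$ shows that at least $\gamma W(a,Y)/12$ edges join $Y$ to $Z$.

If $X<10^3W(a,Y)$, apply Lemma 3, noting that the vertices of $Z'$ enter $Y$. Otherwise apply Lemma 4(i) and (F2). Either way, with constant probability $X$ grows by a factor of at least $1+c\,h(X)$, where $c>0$ depends only on $\gamma$. Call this a success.

Raising $\log X$ from $j$ to $j+1$ takes $O((\log n/j)^{1.9})$ successes. Summing from $j=\log\delta$ to $\log(3n^2)$ shows that only $O(F(\delta))$ successes can occur in Case 2. Since $F(\delta)\ge\log n$, the lemma follows from (F3). □
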